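# Optimal Linear Rate of Feasible Conditional Gradient Methods for Quasar-Convex Problems in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider the minimization of a continuously differentiable $\theta$-quasar-convex function over a convex compact subset of $\mathbb R^n$, given by a linear minimization oracle of relative accuracy $\sigma$. We construct a monotone method that reaches accuracy $\varepsilon$ with $O(\sigma^{-1}n\min\{n,1/\theta\}\ln(C/\varepsilon))$ oracle calls without knowing $\theta$. Here $C$ is an explicit problem constant. If $\theta$ is known, the same bound is attained with only $O(n\ln(C/\varepsilon))$ gradients. Pseudo-convex objectives need no line search; other objectives need one univariate search per iteration. The method is feasible: it evaluates the objective only on the convex hull of the starting point and the oracle answers. For fixed $\sigma$, $n\ge4$ and sufficiently small $\varepsilon$, we prove that its number of oracle calls is optimal in order among all feasible methods, even on smooth pseudo-convex problems. The method computes centroids, whose arithmetic cost is not counted.

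**Keywords** Conditional gradient · Quasar-convex function · Pseudo-convex function · Inexact oracle · Rate of convergence · Lower bound

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

The conditional gradient method of Frank and Wolfe [1] accesses the feasible set only by minimizing linear functions over it. We review the results closest to ours.

In [2, Theorem 3.4], Gabidullina proved the estimate $f(x_k)-f^*=O(1/k)$ for an adaptive conditional gradient method (ACGM) with inexact linear subproblems. The objective there is pseudo-convex and satisfies a one-sided smoothness requirement, Condition A. Its gradient $g$, its Lebesgue set and the solutions of the subproblems are assumed bounded. In addition, the iterates must satisfy
$$\theta\,(f(x_k)-f^*)\le\langle g(x_k),x_k-x^*\rangle$$
for some $\theta>0$. The resulting constant is proportional to $\theta^{-2}$.

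The last inequality is now known as quasar-convexity [3]. In [4], the Frank–Wolfe method is shown to have the rate $O(1/(\theta^2k))$ on smooth quasar-convex functions. Related $O(1/k)$ estimates appear in [5] for adaptive steps and in [6] for star-convex functions.

Faster rates are possible when the constants may depend on the dimension, because separation reduces to linear optimization [7, 8]. In [9], Halbey, Welzel and Pokutta minimize convex, possibly nonsmooth, functions with $O(n^2\ln(2n)\ln(n/\varepsilon))$ exact linear minimizations and $O(n\ln(n/\varepsilon))$ subgradients at feasible points. Their method also certifies its accuracy.

Our contribution is to determine how $\theta$ and $n$ together govern the best possible rate.

1. We replace the rate $O(1/k)$ by
$$f(x_k)-f^*\le C\exp\Big(-\frac{c\,\sigma k}{n\min\{n,1/\theta\}}\Big),$$
where $k$ counts oracle calls and $c>0$ is an absolute constant (Theorem 3.2 and Corollary 3.1). We assume that $f$ is continuously differentiable and $\theta$-quasar-convex and that the oracle answers are bounded. Condition A is not needed. Pseudo-convexity is not needed either, if one univariate search per iteration is allowed.
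2. For fixed $\sigma$, every $n\ge4$ and every $\theta\in[0,1]$, the exponent is optimal up to a constant factor among feasible methods (Theorem 4.1). The hard problems satisfy all the assumptions of [2, Theorem 3.4].

Thus, for $\theta\ge1/n$, the complexity at high accuracy is $\Theta((n/\theta)\ln(1/\varepsilon))$, in place of the bound $O(1/(\theta^2\varepsilon))$ of [2, 4]. For constant $\theta$, it is smaller than the bound of [9] by a factor of order $n\ln n$, although $f$ need not be convex.

Our method differs from ACGM: it calls the oracle in directions other than gradients, and it computes centroids. Its bound depends on $n$, so it is superior only at sufficiently high accuracy. Running ACGM alongside it retains the dimension-free estimate of [2] whenever that estimate applies.

Several ingredients are borrowed. Cuts through centroids go back to Levin [10]. Keeping all oracle answers, and charging oracle calls to the volume of a set of directions, is the idea of [9]. We measure this volume by the universal barrier [11]. Evaluating gradients at running averages follows [12], and multiplying a density by affine factors follows [13]. Searches on a segment are used for quasar-convex functions in [3]. The lower bound builds on the bisection argument of [14] and the sparsity argument of [15, 16]. The main new step in the upper bound is a damped cut, whose damage to the minimizer is paid for by a decrease of $f$.

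Section 2 collects the preliminaries. Section 3 describes the method and proves its rate. Section 4 gives the lower bound, and Section 5 concludes.

## 2 Definitions and Preliminaries

We consider the problem
$$\min_{x\in D}f(x),\tag{1}$$
where $D\subseteq\mathbb R^n$ is convex and closed, and $f$ is continuously differentiable near $D$, with gradient $g$. We assume that a point $v_0\in D$ is given and that a minimizer $x^*$ exists. Put $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$.

**Definition 2.1** (*pseudo-convexity*) The function $f$ is pseudo-convex on $D$ if, for $x,y\in D$, the inequality $f(y)<f(x)$ implies $\langle g(x),y-x\rangle<0$.

**Definition 2.2** (*quasar-convexity*) Let $\theta\in[0,1]$. The function $f$ is $\theta$-quasar-convex on a subset of $D$ if every point $x$ of this subset satisfies
$$\theta\Delta(x)\le\langle g(x),x-x^*\rangle.\tag{2}$$

We use the subproblem of [2, formula (13)], with an arbitrary vector in place of the gradient.

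**Definition 2.3** (*linear oracle*) Let $\sigma\in\,]0,1]$ be known. Given $c\in\mathbb R^n$, $x\in D$ and $\alpha>0$, the oracle returns some $y=\mathcal O(c,x,\alpha)\in D$ with
$$\langle c,y-x\rangle\le\max\Big\{\sigma\inf_{u\in D}\langle c,u-x\rangle,\,-\alpha\Big\}.\tag{3}$$
For bounded $D$, we allow $\alpha=\infty$.

**Lemma 2.1** (Decrease toward the minimizer) *Let $f$ be pseudo-convex on $D$, let $x\in D$, and let (2) hold on $\{u\in D:f(u)\le f(x)\}$. Then*
$$\Delta(x^*+s(x-x^*))\le s^\theta\Delta(x),\qquad 0<s\le1.$$

***Proof*** Denote the left side by $\varphi(s)$, and let $0<s<1$. If $\varphi(s)=0$, then $\varphi'(s)=0$. Otherwise $\varphi'(s)>0$ by pseudo-convexity. Hence $\varphi$ is nondecreasing, and (2) applies on the whole segment. It gives $s\varphi'(s)\ge\theta\varphi(s)$, so $s^{-\theta}\varphi(s)$ is nondecreasing. □

A *weight* is a log-concave function $w\ge0$ on $\mathbb R^n$ with finite positive mass $W(w)=\int w$. Let $z(w)$ and $\Sigma(w)$ be the mean and the covariance matrix of the density $w/W(w)$. Put $\|u\|_w=\langle\Sigma(w)^{-1}u,u\rangle^{1/2}$.

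**Lemma 2.2** (Properties of weights) *Let $w$ be a weight and $z=z(w)$.*

*(a) A closed half-space containing $z$ carries at least $1/e$ of the mass.*

*(b) If $\|x-z\|_w\le1/10$, a closed half-space containing $x$ carries at least $1/4$ of the mass.*

*(c) If $w'$ is the restriction of $w$ to a half-space and $\varrho=W(w')/W(w)>0$, then for every $x$,*
$$\|x-z(w')\|_{w'}\le\frac{\sqrt{12}}{\varrho}\big(\|x-z\|_w+\varrho^{-1/2}\big).$$

***Proof*** Part (a) is Grünbaum's inequality for log-concave densities; see [17, Sect. 5]. We use two further facts from the same section: marginals of log-concave densities are log-concave, and a univariate log-concave density of variance one is bounded by one.

Let $\langle\Sigma(w)c,c\rangle=1$. By these facts, the set $\{u:\langle c,u-z\rangle\ge1/10\}$ carries at least $1/e-1/10>1/4$ of the mass. Under the assumption of (b), it lies in $\{u:\langle c,u-x\rangle\ge0\}$. This proves (b).

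Under the distribution defined by $w'$, the variable $\langle c,u-z\rangle$ has density at most $1/\varrho$, and hence variance at least $\varrho^2/12$. Its second moment is at most $1/\varrho$. Therefore $\Sigma(w')\succeq\varrho^2\Sigma(w)/12$ and $\|z(w')-z\|_w\le\varrho^{-1/2}$, which gives (c). □

For a polytope $P$ and $x\in\operatorname{int}P$, put
$$(P-x)^\circ=\{c:\langle c,v-x\rangle\le1\ \ \forall v\in P\},\qquad B_P(x)=\ln\operatorname{vol}(P-x)^\circ .$$
Let $b_P(x)$ be the centroid of $(P-x)^\circ$, and set $B_P=+\infty$ outside $\operatorname{int}P$. Enlarging $P$ does not increase $B_P$.

**Lemma 2.3** (Properties of the barrier) *The function $B_P$ tends to $+\infty$ at the boundary of $P$, and $\nabla B_P(x)=(n+1)b_P(x)$. If $\langle b_P(x),y-x\rangle\ge1$, then*
$$B_{\operatorname{conv}(P\cup\{y\})}(x)\le B_P(x)-2/5 .$$

***Proof*** The set $(P-x)^\circ$ contains the ball of radius $1/\operatorname{diam}P$ about the origin and a vector of length $1/\operatorname{dist}(x,\partial P)$. This proves the first assertion.

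For small $h$, the map $c\mapsto c/(1-\langle c,h\rangle)$ takes $(P-x)^\circ$ onto $(P-x-h)^\circ$. Changing variables gives
$$\operatorname{vol}(P-x-h)^\circ=\int_{(P-x)^\circ}(1-\langle c,h\rangle)^{-n-1}\,dc .$$
Differentiation at $h=0$ yields the gradient.

Adding $y$ removes from $(P-x)^\circ$, up to a null set, the half-space $\{c:\langle c,y-x\rangle\ge1\}$, which contains the centroid. By Lemma 2.2(a), the volume is multiplied by at most $1-1/e<e^{-2/5}$. □

We build a starting simplex by the standard orthogonalization procedure. Fix $\alpha_0>0$, with $\alpha_0=\infty$ if $D$ is bounded. Given $v_0,\dots,v_{i-1}$, choose a unit vector $d_i$ orthogonal to all $v_j-v_0$ with $j<i$, and call $\mathcal O(\pm d_i,v_0,\alpha_0)$. Let $v_i$ be the answer with the larger value of $h_i=|\langle d_i,v_i-v_0\rangle|$.

If $h_i=0$, then (3) shows that $D$ lies in a hyperplane. We then take this hyperplane as the ambient space and repeat the step. The whole procedure uses at most $2n$ calls. Lowering the dimension only improves the bounds below, so we assume from now on that $D$ has interior and $n\ge1$.

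Let $x_0$ be the centroid of $P_0=\operatorname{conv}\{v_0,\dots,v_n\}$, and put
$$|u|_0=\sigma\max_i|\langle d_i,u\rangle|/h_i,\qquad w_0(u)=\exp(-|u-x_0|_0).$$

**Lemma 2.4** (Properties of the starting data)

*(a) We have $z(w_0)=x_0$ and $W(w_0)\le(2n^2/\sigma)^n\operatorname{vol}P_0$.*

*(b) If a polytope $P$ has diameter at most $\rho$ in the norm $|\cdot|_0$ and $x\in\operatorname{int}P$, then $B_{P_0}(x_0)-B_P(x)\le n\ln(2n\rho/\sigma)$.*

*(c) A bounded set $D$ has diameter at most $2$ in the norm $|\cdot|_0$.*

***Proof*** The matrix $(\langle d_i,v_j-v_0\rangle)$ is triangular with diagonal entries $\pm h_i$. Hence the unit ball $E$ of $|\cdot|_0$ is a parallelotope of volume $(2/\sigma)^n n!\operatorname{vol}P_0$. Symmetry and the identity $W(w_0)=n!\operatorname{vol}E$ give (a).

The volume products of a parallelotope and of a simplex are
$$\operatorname{vol}E\cdot\operatorname{vol}E^\circ=\frac{4^n}{n!},\qquad \operatorname{vol}P_0\cdot\operatorname{vol}(P_0-x_0)^\circ=\frac{(n+1)^{n+1}}{(n!)^2}.$$
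Since $(P-x)^\circ\supseteq E^\circ/\rho$, the ratio of the two polar volumes in (b) is at most $(n+1)^{n+1}(\rho/(2\sigma))^n\le(2n\rho/\sigma)^n$.

Finally, (3) with $\alpha_0=\infty$ gives $|u-v_0|_0\le1$ on $D$, which proves (c). □

## 3 Adaptive Algorithm and Its Convergence

The method maintains a polytope $P_k\subseteq D$, an iterate $x_k\in\operatorname{int}P_k$ and a weight $w_k$. It moves $x_k$ toward the mean of $w_k$, which may be infeasible. The barrier regulates the step length. Fix
$$t=\frac{\sigma}{10(n+1)}\qquad\text{and an integer }M\text{ with }1\le M\le1/t .$$

**Step Procedure.** The input is $P$, $x\in\operatorname{int}P$ and $z\in\mathbb R^n$. Set $\xi=x$ and make $M$ passes of the following form.

1. Choose $s$ minimizing $B_P(\xi+s(z-\xi))-s/(5t)$ over $[0,t]$. Replace $\xi$ by $\xi+s(z-\xi)$.
2. If $s<t$, put $b=b_P(\xi)$ and $y=\mathcal O(-b,\xi,1)$. If $\langle b,y-\xi\rangle\ge1$, replace $P$ by $\operatorname{conv}(P\cup\{y\})$. Otherwise, stop and return $P$ and the half-space $H=\{u:\langle b,u-\xi\rangle\ge1/\sigma\}$.

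If all passes are completed, return $P$ and $\xi$. The step is then called *long* if $s=t$ in at least $M/4$ passes, and *short* otherwise. The procedure does not evaluate $f$.

**Lemma 3.1** (Outcomes of the step procedure) *A returned half-space contains $z$ and is disjoint from $D$. A returned pair $(P',\xi)$ satisfies*
$$\xi=x+\lambda(z-x)\in\operatorname{int}P',\qquad0\le\lambda<1,\qquad B_{P'}(\xi)\le B_P(x)+M/5.$$
*For a long step, $1-\lambda\le e^{-Mt/4}$ and $\lambda\ge Mt/5$. For a short step, $B_{P'}(\xi)\le B_P(x)-M/10$.*

***Proof*** By Lemma 2.3, the minimizer $s$ exists and the new point is interior. If $s<t$, the derivative of the minimized function at $s$ is nonnegative. In terms of the updated point $\xi$, this gives
$$\langle b,z-\xi\rangle\ge\frac{1-s}{5t(n+1)}=\frac{2(1-s)}\sigma\ge\frac1\sigma .$$
If also $\langle b,y-\xi\rangle<1$, then (3) implies $\sigma\sup_{u\in D}\langle b,u-\xi\rangle<1$. This proves the assertion about $H$.

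Comparison with $s=0$ shows that each move increases the barrier by at most $1/5$. Each enlargement of $P$ decreases it by at least $2/5$. A short step has more than $3M/4$ enlargements, which gives its estimate. For a long step, $1-\lambda\le(1-t)^{M/4}\le e^{-Mt/4}$, and $1-e^{-Mt/4}\ge Mt/5$ because $Mt\le1$. □

The gradient is computed at a point $\eta\in[x,\xi]$, chosen by one of two rules.

**Rule 1.** Take $\eta=\xi$.

**Rule 2.** Take any $\eta\in[x,\xi]$ such that
$$f(\eta)\ge\min\{f(x),f(\xi)\},\qquad\langle g(\eta),\xi-x\rangle\ge f(\xi)-f(x).\tag{4}$$

Such a point exists. The function $\varphi(s)=f(x+s(\xi-x))-s(f(\xi)-f(x))$ has equal values at $0$ and $1$. Its largest maximizer $s$ on $[0,1]$ is therefore positive. Thus $\varphi(s)\ge\varphi(0)$ and $\varphi'(s)\ge0$, which give (4) for $\eta=x+s(\xi-x)$.

**Algorithm**

*Step 0.* Construct $P_0,x_0,w_0$ as in Section 2. Select a rule, and select the *damped* or the *undamped* version. Set $k=0$.

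*Step 1.* Put $z_k=z(w_k)$. Apply the Step Procedure to $(P_k,x_k,z_k)$, and let $P_{k+1}$ be the returned polytope. If a half-space $H_k$ is returned, set $x_{k+1}=x_k$ and go to Step 3.

*Step 2.* Let $\xi_k$ be the returned point. Set $x_{k+1}=\xi_k$ if $f(\xi_k)\le f(x_k)$, and $x_{k+1}=x_k$ otherwise. Choose $\eta_k$ by the selected rule, and put
$$g_k=g(\eta_k),\qquad H_k=\{u:\langle g_k,u-\eta_k\rangle\ge0\}.$$

*Step 3.* If $H_k$ carries at least $1/4$ of the mass of $w_k$, set $w_{k+1}=w_k\mathbf 1_{\mathbb R^n\setminus H_k}$. Otherwise, if the step is long and the version is damped, set
$$w_{k+1}(u)=w_k(u)\min\Big\{1,\frac{\max\{r_k(u),0\}}2\Big\},\qquad r_k(u)=\frac{\langle g_k,\eta_k-u\rangle}{\langle g_k,\eta_k-z_k\rangle}.\tag{5}$$
In the remaining cases, set $w_{k+1}=w_k$.

*Step 4.* If $w_{k+1}$ has zero mass, stop and regard all later iterates as equal to $x_{k+1}$. Otherwise, increase $k$ by one and go to Step 1.

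All updates preserve log-concavity. An iteration uses at most $M$ oracle calls, one function value and one gradient, apart from the search in Rule 2. We write $W_k=W(w_k)$ and $\Delta_k=\Delta(x_k)$. Under either rule, $\Delta_{k+1}\le\Delta_k$, and $\Delta_{k+1}\le\Delta(\eta_k)$ whenever $\eta_k$ is defined.

***Remark 3.1*** (Types of iterations) We call an iteration a *cut* if the first case of Step 3 occurs. By Lemmas 3.1 and 2.2(a), this includes every iteration in which the procedure returns a half-space. The other iterations are called *long* or *short*, according to their step.

In a long or short iteration, $z_k\notin H_k$ by Lemma 2.2(a). Since $\eta_k\in[x_k,z_k]$, we get
$$\langle g_k,x_k-z_k\rangle\ge\langle g_k,\eta_k-z_k\rangle>0.\tag{6}$$
In particular, (5) is well defined and $\langle g_k,\xi_k-x_k\rangle\le0$. It follows that $x_{k+1}=\xi_k$: under Rule 2 by (4), and under Rule 1 if $f$ is pseudo-convex.

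We study two settings.

- **(S1)** Rule 1 is used and $f$ is pseudo-convex on $D$. For the damped version, (2) also holds with $\theta\in\,]0,1]$ on the Lebesgue set $\{x\in D:f(x)\le f(x_0)\}$.
- **(S2)** Rule 2 is used and (2) holds with $\theta\in\,]0,1]$ at all the points $\eta_k$.

Put $\nu=1$ in (S1) and $\nu=\theta$ in (S2). The factor in (5) may be small at $x^*$. The next theorem shows that the objective then decreases accordingly.

**Theorem 3.1** (Decrease of the objective in a long iteration) *Consider the damped version in setting (S1) or (S2). If iteration $k$ is long and $\Delta_{k+1}>0$, then $r_k(x^*)>0$ and*
$$\ln\frac{\Delta_k}{\Delta_{k+1}}\ge\frac{\theta Mt}5\ln\Big(1+\frac1{r_k(x^*)}\Big).$$

***Proof*** Write $r=r_k(x^*)$ and $\xi_k=x_k+\lambda(z_k-x_k)$. Since $\Delta(\eta_k)>0$, pseudo-convexity or (2), together with (6), gives $r>0$.

In (S1), we have $r_k(x_k)=-\lambda/(1-\lambda)$. The affine function $r_k$ therefore vanishes at $x'=x^*+s(x_k-x^*)$, where
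$$\frac1s=1+\frac{\lambda}{(1-\lambda)r}\ge1+\frac\lambda r.$$
Thus $\langle g(\xi_k),x'-\xi_k\rangle=0$, and pseudo-convexity yields $f(\xi_k)\le f(x')$. By Lemma 2.1,
$$\Delta_k/\Delta_{k+1}\ge(1+\lambda/r)^\theta.$$

In (S2), relations (4), (6) and (2) give
$$\Delta_k-\Delta_{k+1}\ge\lambda\langle g_k,x_k-z_k\rangle\ge\frac\lambda r\langle g_k,\eta_k-x^*\rangle\ge\frac{\lambda\theta}r\,\Delta_{k+1}.$$

In both settings, the inequality $\ln(1+ab)\ge a\ln(1+b)$, valid for $a\in[0,1]$ and $b\ge0$, yields $\ln(\Delta_k/\Delta_{k+1})\ge\theta\lambda\ln(1+1/r)$. It remains to use $\lambda\ge Mt/5$. □

Suppose now that the oracle answers are bounded. This is the counterpart of assumption (f4) of [2], and it is automatic for bounded $D$. Let $D_0\subseteq D$ be a convex compact set containing $x^*$, $v_0$ and all the answers. Let $\rho$ be its diameter in the norm $|\cdot|_0$, and put
$$G=\operatorname{diam}D_0\cdot\max_{D_0}\|g\|,\qquad C=\frac{6n^2e^{\rho}G}{\sigma\nu}.\tag{7}$$
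All points $x_k,\xi_k,\eta_k$ lie in $D_0$, and $\Delta_0\le G$.

**Lemma 3.2** (Lower bound for the mass) *Assume (S1) or (S2) and bounded oracle answers. Let $\Delta_k>0$ and $\Lambda=\ln(C/\Delta_k)$. Then $W_k>0$ and*
$$\ln\frac{W_0}{W_k}\le\begin{cases}n\Lambda&\text{in the undamped version},\\[2pt] \big(n+\frac{10}{\theta Mt}\big)\Lambda&\text{in the damped version}.\end{cases}$$
*In particular, the algorithm can stop only at a minimizer.*

***Proof*** Put $\delta=\nu\Delta_k/(3G)\le1/3$ and $U_a=x^*+a(P_0-x^*)$. We claim that, for each $i<k$ at which a gradient is computed,
$$\langle g_i,\eta_i-u\rangle>0\qquad\text{for }u\in U_a,\ 0\le a\le2\delta.\tag{8}$$
In (S1), this follows from $\Delta(u)\le2\delta G<\Delta_k\le\Delta(\eta_i)$. In (S2), the left side is at least $\theta\Delta_k-2\delta G>0$.

By (8) and Lemma 3.1, no cut removes a point of $U_\delta$. Moreover, $\int_{U_\delta}w_0\ge e^{-\rho}\delta^n\operatorname{vol}P_0$. Lemma 2.4(a) then gives
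$$\ln\frac{W_0}{\int_{U_\delta}w_0}\le\rho+n\ln\frac{2n^2}{\sigma\delta}\le n\Lambda .$$
This settles the undamped version.

Consider a long iteration $i<k$ of the damped version, and let $r=r_i(x^*)$. Every $u\in U_\delta$ is the midpoint of $x^*$ and a point of $U_{2\delta}$. Hence $r_i(u)\ge r/2$ by (8). By Theorem 3.1, the factor in (5) at $u$ is at least
$$\min\{1,r/4\}\ge(1+1/r)^{-2}\ge(\Delta_{i+1}/\Delta_i)^{10/(\theta Mt)} .$$
Multiplying these estimates and using the monotonicity of $\Delta_i$, we obtain
$$w_k\ge w_0\cdot(\Delta_k/\Delta_0)^{10/(\theta Mt)}\quad\text{on }U_\delta.$$
Since $\ln(\Delta_0/\Delta_k)\le\Lambda$, the result follows. □

**Theorem 3.2** (Linear rate of convergence) *Suppose that*

*(a1) $D$ is convex and closed, $f$ is continuously differentiable, and (1) has a solution;*

*(b1) setting (S1) or (S2) holds;*

*(c1) the oracle answers are bounded.*

*Put $\kappa=1/\theta$ for the damped version and $\kappa=n$ for the undamped version. Then, with $C$ from (7),*
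$$f(x_k)-f^*\le C\exp\Big(-\frac{k}{n\,\big(25+4200\,\kappa/(\sigma M)\big)}\Big),\qquad k=0,1,\dots\tag{9}$$

***Proof*** We may assume $\Delta_k>0$. Put $\Lambda=\ln(C/\Delta_k)$. Let $N_c,N_l,N_s$ be the numbers of cuts, long iterations and short iterations among the first $k$.

*Part 1. Short iterations.* By Lemma 3.1 and Remark 3.1, the value $B_{P_i}(x_i)$ increases by at most $M/5$ in any iteration and decreases by at least $M/10$ in a short one. By Lemma 2.4(b), its net decrease is at most $n\Lambda$. Thus $N_s\le2(N_c+N_l)+10n\Lambda/M$, and
$$k\le3(N_c+N_l)+10n\Lambda.\tag{10}$$

*Part 2. The damped version.* A cut multiplies the mass by at most $3/4$. In a long iteration $i$, the factor in (5) is at most $1/2$ on the half-space $\{r_i\le1\}$, which contains $z_i$. Such an iteration therefore multiplies the mass by at most $1-1/(2e)$. Both numbers are less than $e^{-1/5}$, so Lemma 3.2 gives
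$$N_c+N_l\le\Big(5n+\frac{50}{\theta Mt}\Big)\Lambda .$$

*Part 3. The undamped version.* The same argument gives $N_c\le5n\Lambda$. To bound $N_l$, put
$$a_i=\ln\max\{1,\,20\|x_i-z_i\|_{w_i}\}.$$
Then $a_0=0$ and $a_i\ge0$. A short iteration does not increase $a_i$.

In a long iteration, Lemma 2.2(b) gives $\|x_i-z_i\|_{w_i}\ge\|\eta_i-z_i\|_{w_i}>1/10$. Hence $a_i>\ln2>Mt/4$. The weight is unchanged, so Lemma 3.1 yields $a_{i+1}\le a_i-Mt/4$.

In a cut, let $\varrho=W_{i+1}/W_i\le3/4$. Since $x_{i+1}\in[x_i,z_i]$, Lemma 2.2(c) gives
$$e^{a_{i+1}}\le21\sqrt{12}\,\varrho^{-2}e^{a_i}\le\varrho^{-17}e^{a_i}.$$
Summing over the iterations, we obtain $N_lMt/4\le17\ln(W_0/W_k)\le17n\Lambda$.

In both versions, therefore, $N_c+N_l\le(5n+70\kappa/(Mt))\Lambda$. By (10) and $1/t\le20n/\sigma$,
$$k\le n\Big(25+\frac{4200\,\kappa}{\sigma M}\Big)\Lambda,$$
which is (9). □

From now on, put $\kappa_*=\min\{n,1/\theta\}$, with $\kappa_*=n$ if $\theta=0$.

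**Corollary 3.1** (Oracle complexity) *Let $D$ be compact and let (2) hold on $D$. Use Rule 1 if $f$ is pseudo-convex. Otherwise, assume $\theta>0$ and use Rule 2. Let*
$$G=\operatorname{diam}D\cdot\max_D\|g\|,\qquad0<\varepsilon<G,\qquad\Lambda_\varepsilon=\ln\frac{45n^2G}{\sigma\nu\varepsilon}.$$
*Without knowledge of $\theta$, a point $x\in D$ with $\Delta(x)\le\varepsilon$ is obtained after $O(n\kappa_*\Lambda_\varepsilon/\sigma)$ oracle calls and gradients. If $\theta$ is known, the same order of oracle calls is achieved with $O(n\Lambda_\varepsilon)$ iterations, each using at most one gradient apart from the search in Rule 2.*

***Proof*** Take $D_0=D$, so that $\rho\le2$ by Lemma 2.4(c). For unknown $\theta$, run the two versions alternately with $M=1$ and report the better iterate. For known $\theta$, take $M=\lceil\kappa_*/\sigma\rceil\le1/t$, and use the damped version exactly when $\theta\ge1/n$. In each case, apply (9). □

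## 4 Lower Bound for Feasible Methods

**Definition 4.1** (*feasible method*) A method is feasible if it evaluates $f$ and $g$ only on the convex hull of $v_0$ and the oracle answers received so far, and if its output lies in this hull. It may be randomized, choose arbitrary oracle directions and make any number of evaluations.

The hull consists of the points whose feasibility is guaranteed by the answers. Both ACGM and our algorithm are feasible methods.

We construct an objective that hides a word of signs. Reading one more letter will require, on average, of order $n$ new vertices. Let $n\ge4$, and let $J$ be an integer with $4^J\ge9n$. Put
$$m=\lceil\kappa_*/8\rceil\le n/4,\qquad q=n-2m\ge n/2,\qquad N=(m+1)J,\qquad T=2(N+1).$$

Let $\Pi$ be the convex hull of the points $(a,a^2)$, where $a=\sum_{l=1}^J\pm4^{-l}$. Let $S\subset\mathbb R^q$ be the standard simplex, with centroid $\bar u$, and put
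$$D=\Pi^m\times S.$$
We denote the component of $x$ in $\mathbb R^q$ by $u$. A vertex of $D$ is described by a word of $mJ$ signs, listed polygon by polygon, and by a vertex of $S$.

Fix a word $\omega\in\{\pm1\}^{mJ}$. Let $a_{i,l}$ be the sum of the first $l$ terms defined by its $i$th block. Let $x^*$ have the polygon components $(a_{i,J},a_{i,J}^2)$ and the simplex component $\bar u$. Writing $(x',x'')$ for the $i$th polygon component of $x$, define the affine functions
$$\ell_{i,l}(x)=16^l\big(x''-2a_{i,l}x'+a_{i,l}^2\big).$$

At a vertex whose $i$th component is $(a,a^2)$, this function equals $16^l(a-a_{i,l})^2$. Summing geometric series shows that the value is at most $1/9$ if the first $l$ signs of the block agree with $\omega$, and at least $1$ otherwise. Checking vertices also gives, on $D$,
$$\ell_{i,l}\ge0,\qquad\ell_{i,1}\le6,\qquad\ell_{i,l+1}\le32\,\ell_{i,l}+2.\tag{11}$$

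Let $\chi(\tau)$ equal $0$ for $\tau\le0$, equal $6\tau^5-15\tau^4+10\tau^3$ on $[0,1]$, and equal $1$ for $\tau\ge1$. Then $\chi\in C^2$ and $0\le\chi'\le2$. The function $\psi(\tau)=\int_0^\tau\chi(m\zeta)\,d\zeta$ is convex and nonnegative, and
$$\tau-1/m\le\psi(\tau)\le\max\{\tau,0\}.\tag{12}$$

Define $p_1,\dots,p_N$ as follows, where $1\le i\le m$:
$$p_l=4^l\|u-\bar u\|^2\ \ (1\le l\le J),\qquad p_{iJ+l}=\psi(9\ell_{i,l}-1)\ \ (1\le l<J),\qquad p_{iJ+J}=\psi(9\ell_{i,J}).$$
These functions are convex, nonnegative and of class $C^2$, and they vanish at $x^*$. The functions $p_1,\dots,p_{J+h}$ depend only on the first $h$ letters of $\omega$. For $x\in D$,
$$j=1\ \text{ or }\ p_{j-1}(x)\le1\quad\Longrightarrow\quad p_j(x)\le114.\tag{13}$$
Indeed, the bound is $4$ for $j\le J$ and $54$ at the start of a polygon block. Inside such a block, (12) gives $\ell_{i,l-1}\le1/3$, and then (11) gives $9\ell_{i,l}\le114$.

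Finally, define $s(x)$ by the equation
$$s=F(x,s):=\sum_{j=1}^N\chi\big(T(1-s)-j\big)\,p_j(x).\tag{14}$$
The function $s-F(x,s)$ has derivative at least one in $s$. It is nonpositive at $s=0$ and positive at $s=1$. Hence the root $s(x)\in[0,1[$ is unique and of class $C^2$ on $\mathbb R^n$, and $s(x^*)=0$. Put
$$f(x)=s(x)^\beta,\qquad\beta=\lceil229\,T/\kappa_*\rceil\ge2 .$$

**Lemma 4.1** (Properties of the objective) *The function $f$ is pseudo-convex on $\mathbb R^n$, has minimum value $0$ and satisfies (2) on $D$. There is an absolute constant $C_1$ such that $\beta\le C_1J$ and the norms of the gradient and the Hessian of $f$ on $D$ are at most $e^{C_1J}$.*

***Proof*** We have $\nabla s=\nabla_xF/(1-F_s)$, where $F_s=\partial F/\partial s\le0$. If $s(y)<s(x)=s$, then
$$F(y,s)\le F(y,s(y))=s(y)<s=F(x,s).$$
Convexity of $F(\cdot,s)$ gives $\langle\nabla_xF(x,s),y-x\rangle<0$. Since $s>0$, this proves pseudo-convexity.

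Let $x\in D$ and $s=s(x)$. At most one index $j$ has $\chi'(T(1-s)-j)\ne0$. If this index exceeds one, the coefficient of $p_{j-1}$ in (14) equals one, so $p_{j-1}(x)\le s<1$. By (13),
$$1-F_s\le1+228T\le229T.$$
Convexity also gives $\langle\nabla_xF,x-x^*\rangle\ge F(x,s)-F(x^*,s)=s$. Therefore
$$\langle g(x),x-x^*\rangle\ge\frac{\beta}{229T}f(x)\ge\frac{f(x)}{\kappa_*}\ge\theta f(x).$$

Since $T\le6mJ$ and $m\le\kappa_*$, we have $\beta=O(J)$. On $D$, each $p_j$ and its first two derivatives are $O(n\,256^J)$. Thus the first two derivatives of $F$ on $D\times[0,1]$ are bounded by some $A\ge1$ with $A=O(NT^2n\,256^J)$. As $n\le4^J$, we have $A=e^{O(J)}$. Differentiating (14) once and twice gives $\|\nabla s\|\le A$ and $\|\nabla^2s\|\le A(1+A^2)$. The first two derivatives of $f$ are consequently bounded by $3\beta^2A^3=e^{O(J)}$. □

We call a vertex *$h$-matching* if its word agrees with $\omega$ in the first $h$ letters.

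**Lemma 4.2** (Information available on a hull) *Let $0\le h\le mJ$, and let a set $V$ of vertices contain fewer than $q/2$ vertices that are $h$-matching. Then, on $\operatorname{conv}V$, we have $f>2^{-\beta}$, and $f$ and $g$ are determined by the first $h$ letters of $\omega$.*

***Proof*** We show that every $x\in\operatorname{conv}V$ satisfies
$$T(1-s(x))<J+h+1.\tag{15}$$
Suppose not. Then (14) gives $p_1(x)+\dots+p_{J+h}(x)\le1$. In particular, $\|u-\bar u\|_1\le\sqrt q\,2^{-J}\le1/3$.

Write $h=iJ+l$ with $0\le l<J$, and put
$$L=\ell_{1,J}+\dots+\ell_{i,J}+\ell_{i+1,l},$$
omitting the last term if $l=0$. This sum has at most $m$ terms, so (12) gives $9L(x)\le3$. The affine function $L$ is nonnegative on $D$ and is at least one at every vertex that is not $h$-matching. Hence the $h$-matching vertices carry weight at least $2/3$ in any representation of $x$ as a convex combination of $V$.

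Let $I$ be the set of simplex indices of the $h$-matching vertices in $V$. Then
$$\frac23\le\sum_{j\in I}u_j\le\frac{|I|}q+\frac12\|u-\bar u\|_1\le\frac{|I|}q+\frac16 .$$
Thus $|I|\ge q/2$, a contradiction.

By (15), $s(x)>1-(N+1)/T=1/2$, so $f(x)>2^{-\beta}$. Also, (15) persists in a neighborhood of $x$. There $s$ is the unique root of (14) with the sum restricted to $j\le J+h$. This proves the last assertion. □

**Theorem 4.1** (Optimality of the rate) *There is an absolute constant $C_2$ with the following property. Let $n\ge4$ and $\theta\in[0,1]$, and let a feasible method make at most $k$ oracle calls. Then there are a problem (1) and a starting point such that*

*(a2) $D\subset\mathbb R^n$ is a polytope of diameter at most one, and the oracle returns exact minimizers;*

*(b2) $f$ is pseudo-convex on $\mathbb R^n$ and satisfies (2) on $D$;*

*(c2) on $D$, the gradient is bounded by one and is Lipschitz with constant one;*

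*and, with probability at least $1/2$, the output $\hat x$ satisfies*
$$f(\hat x)-f^*\ge n^{-C_2}\exp\Big(-\frac{C_2\,k}{n\min\{n,1/\theta\}}\Big).$$

***Proof*** Use the construction above with
$$J=\big\lceil\max\{128(k+1)/(n\kappa_*),\ \log_4(9n)\}\big\rceil,$$
and choose $\omega$ uniformly at random. The set $D$ does not depend on $\omega$. Fix a starting vertex, and let the oracle return a minimizing vertex by a fixed rule. Such an answer satisfies (3) for all $\sigma$ and $\alpha$.

Let $V$ consist of the starting vertex and the answers received so far. We reveal the letters of $\omega$ in order. Let $h$ be the number already revealed, and let $Y$ be the number of $h$-matching vertices in $V$. At the start and after each oracle call, reveal letters one at a time as long as $Y\ge q/2$ and $h<mJ$.

By Lemma 4.2, everything that the method observes is determined by the revealed letters and its own randomness. The next letter is therefore uniform conditionally on the past. Revealing it decreases $Y$ by $Y/2\ge q/4$ in conditional expectation. On the other hand, $Y$ is nonnegative and receives at most $k+1$ unit increments in total. Hence the final value of $h$ satisfies $\mathbb E h\le4(k+1)/q$, and
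$$\mathbb P(h=mJ)\le\frac{4(k+1)}{qmJ}\le\frac{64(k+1)}{n\kappa_*J}\le\frac12 .$$
If $h<mJ$ at the end, then $Y<q/2$, and Lemma 4.2 gives $f(\hat x)>2^{-\beta}$. By averaging, for some fixed $\omega$ this inequality holds with probability at least $1/2$.

The same argument applies to the set $D/\sqrt n$ and the objective $f(\sqrt n\,x)/(ne^{C_1J})$. Since $\operatorname{diam}D\le\sqrt{m+2}\le\sqrt n$, Lemma 4.1 shows that this problem satisfies (a2)–(c2). Its error is at least $e^{-2C_1J}/n$. Substituting the value of $J$ completes the proof. □

***Remark 4.1*** (Matching bounds) By (c2) and [2, Theorem 2.2], these problems satisfy Condition A. They also satisfy (2) with the positive constant $1/\kappa_*$, so they meet all the assumptions of [2, Theorem 3.4].

Fix $\sigma$, and let $n\ge4$ and $\varepsilon\le n^{-2C_2}$. By Corollary 3.1 and Theorem 4.1, the number of oracle calls that feasible methods need to reach accuracy $\varepsilon$ with probability at least $2/3$ is
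$$\Theta\big(n\min\{n,1/\theta\}\ln(1/\varepsilon)\big)$$
on the class defined by (b2), (c2) and $\operatorname{diam}D\le1$. If also $\varepsilon\le\theta$, the same order holds without pseudo-convexity.

## 5 Conclusions

For continuously differentiable quasar-convex objectives and bounded oracle answers, the linear subproblem of [2] supports a linear rate of convergence in $\mathbb R^n$, without Condition A. At high accuracy and for fixed $\sigma$, the optimal number of oracle calls for feasible methods grows in proportion to $1/\theta$ until $\theta$ reaches $1/n$, and then stops growing.

We have not determined whether the factor $1/\sigma$ is necessary, nor the optimal complexity at moderate accuracy. An implementation with approximate centroids and a bound on its arithmetic cost also remain to be developed.

## References

1. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Q. **3**, 95–110 (1956)
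2. Gabidullina, Z.R.: Adaptive conditional gradient method. J. Optim. Theory Appl. **183**, 1077–1098 (2019)
3. Hinder, O., Sidford, A., Sohoni, N.S.: Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985 (2019)
4. Martínez-Rubio, D.: Smooth quasar-convex optimization with constraints. arXiv:2510.01943 (2025)
5. Khademi, A., Silveti-Falls, A.: Adaptive conditional gradient descent. arXiv:2510.11440 (2025)
6. Díaz Millán, R., Ferreira, O.P., Ugon, J.: Frank–Wolfe algorithm for star-convex functions. arXiv:2507.17272 (2025)
7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
8. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. arXiv:1706.07357 (2017)
9. Halbey, J., Welzel, K., Pokutta, S.: Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315
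10. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)
11. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
12. Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. In: Proceedings of the 36th International Conference on Machine Learning (2019)
13. Cover, T.M.: Universal portfolios. Math. Finance **1**, 1–29 (1991)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of the 30th International Conference on Machine Learning (2013)
16. Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013)
17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
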